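# Optimal Generalization Bounds for Implicit Learning at Any Stiffness and Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Violation-based implicit losses are used to learn the nearly discontinuous dynamics of contact. Bianchini, Halm, Matni and Posa bounded their generalization error by a multiple of $\sqrt{k/n}$, for $k$ parameters and $n$ samples, with a factor that depends on the sensitivity of an embedded optimization problem. We remove that sensitivity and determine the worst-case rate. Suppose the data have dimension $d$, and the embedded objective has $s\ge 3$ bounded derivatives in the data and is convex in $m\le d$ implicit variables, with a bound on one mixed derivative. Put $\alpha=m/2+(d-m)/s$. We bound the error by a multiple of $\min\{K,n\}^{1/2-1/\alpha}/\sqrt n$ when $\alpha>2$, where $K$ is $k$ times a logarithm, and of $1/\sqrt n$ when $\alpha<2$. This improves the dependence on $k$ polynomially and tends to zero for models of any size. For $s\ge4$ it is optimal up to a constant, including the logarithm. We also give the optimal rates without convexity or smoothness. On a rigid-contact toy problem, we prove that prediction losses admit no such stiffness-independent bound.

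**Keywords:** implicit learning, contact dynamics, generalization error bounds, metric entropy, overparameterization

## 1 Introduction

When a robot touches its environment, a small change of state can cause a large change in motion. Implicit models describe this behavior through well-behaved quantities, such as gaps between bodies, and leave the abrupt part to an optimization problem. Training them on constraint violation instead of prediction error has worked well for frictional contact and complementarity systems (Pfrommer et al., 2021; Jin et al., 2022).

Bianchini et al. (2022) explained this success through a generalization bound and a comparison with graph distance. Their bound has three limitations. It requires a minimizer that is Lipschitz in the parameters. It is uninformative once parameters outnumber samples. And, being an upper bound, it does not show that prediction losses are worse.

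Existing tools address parts of this. Jin et al. (2022) used the envelope theorem to differentiate a violation loss without differentiating its minimizer. Pseudo-dimension arguments avoid Lipschitz constants, but are tied to a fixed finite parameterization (Goldberg and Jerrum, 1995; Kratsios et al., 2026). The closest results come from optimal transport. There, minima of smooth functions on $\mathbb R^d$ are known to have metric entropy $O(\eta^{-d/2})$ at accuracy $\eta$ (Bronshtein, 1976; Chizat et al., 2020). Hundrieser et al. (2022) reduce this to $O(\eta^{-m/2})$ for functions $\min_{\lambda}[c(z,\lambda)-\psi(\lambda)]$ with $\lambda\in\mathbb R^m$ and a *fixed* smooth cost $c$. In implicit learning, the coupling between $z$ and $\lambda$ is itself learned, so that reduction does not apply.

### 1.1 Contributions and Outline

Section 2 sets up the problem. Section 3 gives our generalization bound and a matching lower bound. The main new ingredient is the sharp entropy exponent $m/2+(d-m)/s$ for the optimal values of a learned convex program. Its proof allows minimizers that are non-unique, discontinuous, or on the boundary of the constraint set. The lower bound is attained by well-conditioned programs, so ill-conditioning has no effect on the worst-case rate.

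Section 4 transfers the bound to graph distance. Throughout, we follow a toy problem on which violation and prediction losses provably separate. Section 5 lists what remains open, and the appendices contain the proofs.

## 2 Problem Formulation

We observe a sample $\mathcal S$ of $n$ i.i.d. pairs $z_i=(x_i,y_i)\sim\mathcal D$. Following Bianchini et al. (2022), an implicit model consists of functions $g^\theta$ and $h^\theta\ge0$. It predicts $y=f^\theta(x)$ when some $\lambda\in\Lambda$ satisfies $y=g^\theta(x,\lambda)$ and $h^\theta(x,y,\lambda)=0$.

**Prediction approach (pred):** The loss is $l^\theta_{\rm pred}(z)=\|y-f^\theta(x)\|^2$. This covers explicit and naive implicit training with shared parameters.

**Violation implicit approach (vimp):** For a weight $\epsilon>0$, the loss is
$$
l^\theta_{\rm vimp}(z)=\min_{\lambda\in\Lambda}F^\theta(z,\lambda),\qquad F^\theta(z,\lambda)=\|y-g^\theta(x,\lambda)\|^2+\frac1\epsilon h^\theta(x,y,\lambda). \tag{1}
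$$

The generalization errors $\Delta_{\rm pred}(\theta)$ and $\Delta_{\rm vimp}(\theta)$ are the population loss minus the average loss on $\mathcal S$.

### 2.1 Notation and Assumptions

The data lie in $\mathcal Z=[-1,1]^d$, and $\mathcal Z^+=[-2,2]^d$. Parameters satisfy $\theta\in\mathbb R^k$ and $\|\theta\|\le B_\theta$. The set $\Lambda\subset\mathbb R^m$ is compact, with $\|\lambda\|\le B_\lambda$ on it. Each $F^\theta$ is continuous in $\lambda$ and measurable in $z$. Derivatives carry the operator norm, and $\mathrm{pos}(t)=\max\{t,0\}$.

We always assume the following.

**(A)** On $\mathcal Z$ we have $0\le l_{\rm vimp}^\theta\le B$, and $F^\theta(z,\lambda)$ is $L$-Lipschitz in $\theta$ for each fixed $(z,\lambda)$.

Smoothness in the data is measured by an integer $s\ge0$. The next assumption is void for $s=0$.

**(S$_s$)** For all $\theta$, $\lambda$ and $0\le j\le s-1$, the derivative $D_z^jF^\theta(\cdot,\lambda)$ exists and is $B$-Lipschitz on $\mathcal Z^+$.

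For $s\ge3$ we also consider an optional assumption.

**(C)** The set $\Lambda$ is convex. For all $\theta$ and $z\in\mathcal Z^+$, the function $F^\theta(z,\cdot)$ is convex and $D_z^2F^\theta(z,\cdot)$ is $(B/B_\lambda)$-Lipschitz.

Convexity is the usual reason that (1) can be evaluated efficiently. We require neither strong convexity nor differentiability in $\lambda$, and we place no bound on the slope of $f^\theta$.

Let $p=\min\{m,d\}$ if (C) is assumed, and $p=d$ otherwise. Define
$$
\alpha=\begin{cases}\infty,&s=0,\\ d,&s=1,\\ \dfrac p2+\dfrac{d-p}{s},&s\ge2,\end{cases} \tag{2}
$$
with $1/\infty=0$. Unless stated otherwise, $C$ denotes constants that depend only on $d$ and $s$.

### 2.2 Toy Problem

We replace the flat floor in the example of Bianchini et al. by unknown terrain. A unit mass has horizontal position $x_1$, height $x_2$ and vertical velocity $x_3$. It falls vertically and lands inelastically on ground of height $b^\theta(x_1)$. Its velocity after a time step $\Delta t$ is
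$$
f^\theta(x)=\max\Big\{x_3-a_{\rm grav}\Delta t,\ \frac{b^\theta(x_1)-x_2}{\Delta t}\Big\}.
$$
We take $0<\Delta t\le1$ and $0\le a_{\rm grav}\Delta t\le1$. A *terrain class* is a family of functions $b^\theta:\mathbb R\to\mathbb R$, $\|\theta\|\le1$, that is 1-Lipschitz in $\theta$, with $b^\theta$ and its first three derivatives bounded by 1.

#### 2.2.1 Implicit Representation

We use an impulse $\lambda_1\ge0$ and, as in Jin et al. (2022), a slack $\lambda_2\ge0$ for the gap $\phi=x_2+y\Delta t-b^\theta(x_1)$:
$$
g^\theta=x_3-a_{\rm grav}\Delta t+\lambda_1,\qquad h^\theta=(\phi-\lambda_2)^2+\lambda_1\lambda_2,\qquad \epsilon=1. \tag{3}
$$
The equations $y=g^\theta$ and $h^\theta=0$ have a solution $\lambda\ge0$ exactly when $y=f^\theta(x)$.

## 3 Generalization Bounds

Theorem 1 of Bianchini et al. (2022) gives, with probability at least $1-\delta$,
$$
\sup_\theta\Delta_{\rm vimp}(\theta)\le44L_{\rm vimp}B_\theta\sqrt{\frac kn}+B\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{4}
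$$
Their constant is
$$
L_{\rm vimp}=\big(2RL_{g,\theta}+L_{h,\theta}/\epsilon\big)+\big(2RL_{g,\lambda}+L_{h,\lambda}/\epsilon\big)L_{\lambda,\theta}.
$$
Here $R$ bounds $\|y-g^\theta\|$, $L_{\lambda,\theta}$ is the Lipschitz constant of the minimizer, and the remaining symbols are partial Lipschitz constants of $g$ and $h$. Assumption (A) holds with $L$ equal to the first bracket alone.

To state our bound, define
$$
P=\max\{1,LB_\theta/B\},\qquad K=k\log(e+Pk^{1/\alpha}),\qquad N=\min\{K,n\},
$$
$$
\Gamma_\alpha(N)=\begin{cases}N^{1/2-1/\alpha},&\alpha>2,\\ \log(eN),&\alpha=2,\\ 1,&\alpha<2.\end{cases}
$$

**Theorem 1.** *Assume (A) and (S$_s$), and optionally (C), with $\alpha$ as in (2). For every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sup_\theta\Delta_{\rm vimp}(\theta)\le CB\,\frac{\Gamma_\alpha(N)}{\sqrt n}+B\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{5}
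$$
*For $s=0$ the constant is absolute. For $s\ge1$, the bound with $N=n$ needs no finite-dimensional or Lipschitz parameterization.*

The case $s=0$ uses only hypotheses of (4). It removes $L_{\lambda,\theta}$ and, when $LB_\theta\ge B$, replaces linear dependence on $L$ by the square root of a logarithm. That case is a routine use of covering numbers. The substantial gain is for $s\ge1$, where the power of $k$ falls and the bound stops growing once $K\ge n$. Table 1 illustrates this. Under (C) with $m\le3$, enough smoothness gives the rate $n^{-1/2}$ for every $d$ and $k$.

| Bound | $\alpha$ | $K\le n$ | $K\ge n$ |
|---|---|---|---|
| Equation (4) | – | $k^{1/2}/\sqrt n$ | no decay for $k\ge n$ |
| Theorem 1, $s=2$ | 5 | $K^{3/10}/\sqrt n$ | $n^{-1/5}$ |
| Theorem 1, $s=4$, (C) | 3 | $K^{1/6}/\sqrt n$ | $n^{-1/3}$ |
| Theorem 1, $s\ge9$, (C) | $<2$ | $1/\sqrt n$ | $n^{-1/2}$ |

*Table 1: Rates for $d=10$ and $m=2$.*

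Theorem 1 rests on the next result, in which $\mathcal N(\eta)$ is the number of sup-norm balls of radius $\eta$ needed to cover a family of losses on $\mathcal Z$.

**Theorem 2.** *Let $s\ge1$. Every family of losses (1) with values in $[0,B]$ that satisfies (S$_s$), and optionally (C), has*
$$
\log\mathcal N(B\eta)\le C\eta^{-\alpha},\qquad 0<\eta\le1 .
$$

For $s\le2$ or $p=d$, this follows from classical estimates. The new case is $s\ge3$ and $m<d$, where the exponent is strictly smaller than $d/2$. It is also strictly smaller than $m/2+d/s$, which is what covering the objectives themselves gives when they are Lipschitz in $\lambda$. In effect, each implicit variable lowers the smoothness of one data direction from $s$ to 2 and leaves the other directions intact.

The difficulty is that the minimizer can jump, so nearby data need not have nearby minimizers. We instead group data by their position and by the gradient $\nabla_zF$ at a minimizer. At resolution $r$ there are only $O(r^{-d})$ groups. In each group, the relevant values of $\lambda$ lie in a convex set on which the objective varies by only $O(r^2)$. Appendix A.1 turns this into a cover.

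The resulting rates cannot be improved.

**Theorem 3.** *Fix $d$, $m$, $s$ and whether (C) is assumed, excluding the case $s=3$, $p<d$. There are $c,B_0>0$, depending only on $d,m,s$, with the following property. For all $k,n\ge1$, $\epsilon>0$, $P\ge1$ and $B\ge B_0$, there are a distribution and a model class satisfying the assumptions, with $B_\theta=1$ and $L=PB$, such that*
$$
\mathbb E\sup_\theta\Delta_{\rm vimp}(\theta)\ge cB\,\frac{N^{\,\mathrm{pos}(1/2-1/\alpha)}}{\sqrt n}.
$$
*When (C) is assumed, the objectives are smooth and $D_\lambda^2F^\theta$ has condition number at most 3.*

In these cases the first term of (5) is optimal up to a constant for $\alpha\ne2$, jointly in $k$, $n$, $P$ and $B$. At $\alpha=2$ it is optimal up to the factor $\log(eN)$. Like (4), Theorem 3 concerns the uniform generalization error and not the excess risk of a particular algorithm.

### 3.1 Generalization Bounds for Toy Problem

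The toy problem has $d=4$, $m=2$ and $s=3$, so $\alpha=5/3$. Its constant $B$ is independent of $\Delta t$. Appendix B.1 proves the following separation.

**Proposition 4.** *There are absolute constants $c,C>0$ such that:*

1. *For every $k$, $\Delta t$, terrain class and distribution, with probability at least $1-\delta$,*
$$\sup_\theta\Delta_{\rm vimp}(\theta)\le C\sqrt{\log(e/\delta)/n}.$$
2. *If $n\le c\min\{k\log(1/\Delta t),\ \Delta t^{-1/3}\}$, there are a $k$-parameter terrain class and a noise-free distribution with the following property. On every sample, some $\theta$ has zero training prediction loss and population prediction loss at least $1/2$.*

Even with one parameter, no sample size controls the uniform generalization error of the prediction loss for all time steps. The advantage suggested by the upper bounds of Bianchini et al. is therefore real.

## 4 Graph Distance

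Let $d_{G_\theta}(z)$ be the Euclidean distance from $z$ to the graph of $f^\theta$. Bianchini et al. (2022, Theorem 5) show that a violation loss with $\mu$-quadratic growth satisfies
$$
d_{G_\theta}(z)^2\le\frac2\mu\, l^\theta_{\rm vimp}(z). \tag{6}
$$
Combining this with Theorem 1 certifies the fit of a model of any size from its training loss.

**Corollary 5.** *In the setting of Theorem 1, suppose (6) holds on $\mathcal Z$ for all $\theta$. With probability at least $1-\delta$, every $\theta$ satisfies*
$$
\mathbb E_{\mathcal D}\,d_{G_\theta}(z)^2\le\frac2\mu\left[\frac1n\sum_{i=1}^nl^\theta_{\rm vimp}(z_i)+CB\frac{\Gamma_\alpha(N)}{\sqrt n}+B\sqrt{\frac{\log(1/\delta)}{2n}}\right].
$$

*Proof.* Take expectations in (6) and apply (5). ∎

### 4.1 Graph Distance for Toy Problem

Appendix B.2 shows that (3) satisfies (6) with $\mu=1$, for every terrain and time step. The expected squared graph distance is therefore at most twice the training loss plus $C\sqrt{\log(e/\delta)/n}$, with probability at least $1-\delta$. The constant depends on neither $k$ nor $\Delta t$.

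## 5 Conclusion

For violation losses that are regular in the data, the worst-case generalization error is governed by the exponent $\alpha$. Model size enters through a power smaller than one half and stops mattering once it exceeds the sample size. The conditioning of the embedded problem does not enter.

Our constants may grow quickly with $d$. The bound $B$ includes the factor $1/\epsilon$ and derivatives of the learned functions, which must be controlled during training. We have not settled the logarithm at $\alpha=2$, or optimality when $s=3$ and $p<d$. Bounding higher derivatives in $\lambda$ as well would give a smaller class, whose exponent we also leave open.

## Appendix A. Generalization Error Bound Derivations

We use four standard results.

1. **Lipschitz functions** (Kolmogorov and Tikhomirov, 1959). Uniformly bounded, uniformly Lipschitz functions on a $j$-dimensional cube have $\log\mathcal N(\eta)=O(\eta^{-j})$.
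2. **Convex functions** (Bronshtein, 1976). If these functions are also convex, then $\log\mathcal N(\eta)=O(\eta^{-j/2})$. In both results the constant depends only on the cube and the two uniform bounds.
3. **John's theorem** (John, 1948). A convex body in $\mathbb R^j$ has an invertible affine image that lies between the centered balls of radii $1$ and $j$.
4. **Chaining and bounded differences** (Wainwright, 2019, Chapters 4–5). For losses in $[0,1]$ and any $\gamma\in[0,1]$,
$$
\mathbb E\sup\Delta\le C_0\Big(\gamma+\frac1{\sqrt n}\int_\gamma^1\sqrt{\log\mathcal N(\eta)}\,d\eta\Big), \tag{7}
$$
with $C_0$ absolute. Moreover, $\sup\Delta\le\mathbb E\sup\Delta+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

In A.1 and A.2 we divide $F$ by $B$, so that $B=1$, and write $l(z)=\min_\lambda F(z,\lambda)$.

### A.1 Proof of Theorem 2

The loss $l$ is a minimum of 1-Lipschitz functions, which settles $s=1$. For $s\ge2$, the function $\|z\|^2/2-l(z)$ is a maximum of convex functions, and it is bounded and Lipschitz on $\mathcal Z$. Bronshtein's theorem gives the exponent $d/2$, which settles the cases $s=2$ and $p=d$.

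Now assume (C), $s\ge3$ and $m<d$, and fix $0<r\le1/6$. We assign each objective a code from a finite list. We then show that objectives with equal codes have losses within $Cr^s$ of each other.

**Step 1: Grouping the minimizers.** Call $(z,\lambda)$ *active* if $z\in\mathcal Z$ and $\lambda$ minimizes $F(z,\cdot)$. For such a pair put $w=\nabla_zF(z,\lambda)$, so that $\|w\|\le1$. For all $z'\in\mathcal Z$,
$$
l(z')\le F(z',\lambda)\le l(z)+\langle w,z'-z\rangle+\tfrac12\|z'-z\|^2. \tag{8}
$$
Adding (8) for two active pairs gives $\langle w-w',z-z'\rangle\le\|z-z'\|^2$.

Set $\xi=2z-w$. This is the parameterization of Minty (1962), and Dudley (1974) used a similar device for convex bodies. Then $\langle\xi-\xi',z-z'\rangle\ge\|z-z'\|^2$, and hence
$$
\|z-z'\|\le\|\xi-\xi'\|,\qquad\|w-w'\|\le3\|\xi-\xi'\|.
$$
Partition $[-3,3]^d$ into at most $Cr^{-d}$ cells of diameter at most $r$, independently of $F$. A *group* is the set of active pairs whose $\xi$ lies in one cell. Within a group, $\|z-z'\|\le r$ and $\|w-w'\|\le3r$. Steps 2–4 concern a single nonempty group.

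**Step 2: A convex set on which the objective varies little.** Choose $(z_0,\lambda_0)$ in the group, with gradient $w_0$. Let $A_0(u)=l(z_0)+\langle w_0,u-z_0\rangle$, and let $U\subset\mathcal Z^+$ be the closed ball of radius $6r$ about $z_0$. Define the compact convex set
$$
\Lambda_0=\{\lambda\in\Lambda:\ F(u,\lambda)\le A_0(u)+46r^2\ \text{ for all }u\in U\}.
$$
Every pair $(z,\lambda)$ in the group has $\lambda\in\Lambda_0$. Indeed, (8) gives $l(z)\le A_0(z)+r^2/2$, and $\|u-z\|\le7r$ on $U$, so
$$
F(u,\lambda)\le l(z)+\langle w,u-z\rangle+\tfrac12\|u-z\|^2\le A_0(u)+\big(\tfrac12+21+\tfrac{49}2\big)r^2 .
$$

For any $\lambda\in\Lambda_0$, the function $G=F(\cdot,\lambda)-A_0$ has $G(z_0)\ge0$ and a 1-Lipschitz gradient. Therefore $G(u)+G(2z_0-u)\ge-36r^2$ on $U$. Since $G\le46r^2$ on $U$,
$$
|F(u,\lambda)-A_0(u)|\le82r^2\qquad\text{on }U\times\Lambda_0. \tag{9}
$$

Round $z_0$ to a point $\bar z$ with $\|\bar z-z_0\|\le r$. Round $A_0$ to an affine function $A$ with $|A-A_0|\le r^2$ on $\mathcal Z^+$. The coefficients of $A_0$ are bounded, so $(\bar z,A)$ can be taken from a fixed list of size $(C/r)^C$. Let $V$ be the closed ball of radius $2r$ about $\bar z$. It lies in $U$ and contains every $z$ in the group.

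**Step 3: Bounding slopes at minimizers.** A bounded convex function can be arbitrarily steep near the boundary of $\Lambda_0$, which prevents a direct use of Bronshtein's theorem. We show that this cannot happen at an active $\lambda$, even after the data point is moved within $V$.

Let $(z,\lambda)$ be in the group, let $\lambda_c\in\Lambda_0$ and let $0<t\le1$. Define
$$
q(u)=\frac{F(u,\lambda)-F(u,(1-t)\lambda+t\lambda_c)}{t}.
$$
This function has three properties:

- $q(z)\le0$, because $\lambda$ is a minimizer at $z$.
- $q(u)\ge F(u,\lambda)-F(u,\lambda_c)\ge-164r^2$ on $U$, by convexity and (9).
- $\|D^2q\|\le\|\lambda-\lambda_c\|/B_\lambda\le2$, by (C).

For $u\in V$ we have $\|u-z\|\le4r$ and $2z-u\in U$. Taylor's theorem gives $q(u)+q(2z-u)\le2q(z)+2\|u-z\|^2\le32r^2$. Hence
$$
q(u)\le196r^2\qquad\text{on }V. \tag{10}
$$

**Step 4: Passing to Lipschitz convex functions.** By John's theorem, there are a compact convex set $\Omega\subset[-m,m]^m$ containing the unit ball and an affine map $T$ with $T\Omega=\Lambda_0$. If $\Lambda_0$ has dimension $m'<m$, apply the theorem in its affine hull, take a product with $[-1,1]^{m-m'}$, and let $T$ ignore the added coordinates.

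Fix points $e_1,\dots,e_J$ in the unit ball of $\mathbb R^d$ such that a polynomial of degree at most $s-1$ is determined by its values there. They depend only on $d$ and $s$. Put $u_j=\bar z+re_j\in V$ and
$$
\varphi_j(\nu)=r^{-2}\big(F(u_j,T\nu)-A(u_j)\big),\qquad\nu\in\Omega .
$$
These functions are convex and continuous, and $|\varphi_j|\le83$ by (9).

Let $\kappa=362$. On $[-m,m]^m$ define the Lipschitz (Pasch–Hausdorff) envelopes
$$
E_j(\nu)=\min_{\nu'\in\Omega}\big[\varphi_j(\nu')+\kappa\|\nu-\nu'\|\big],\qquad 1\le j\le J,
$$
$$
E_0(\nu)=\min_{\nu'\in\Omega}\Big[\sum_{j=1}^J\varphi_j(\nu')+(J\kappa+1)\|\nu-\nu'\|\Big].
$$
Each is convex, being a partial minimum of a jointly convex function. Each is also $C$-Lipschitz and bounded by $C$.

We claim that if $(z,T\nu)$ is in the group, with $\nu\in\Omega$, then
$$
E_j(\nu)=\varphi_j(\nu)\quad(1\le j\le J),\qquad E_0(\nu)\le\sum_{j=1}^JE_j(\nu). \tag{11}
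$$
For $0<t<1$, the point $\nu_t=(1-t)\nu$ is interior to $\Omega$, so $\varphi_j$ has a subgradient $\zeta$ there. Applying (10) with $\lambda_c=T0$ gives
$$
t\langle\zeta,\nu\rangle\le\varphi_j(\nu)-\varphi_j(\nu_t)\le196t.
$$
If $\zeta\ne0$, then $\zeta/\|\zeta\|\in\Omega$, and
$$
166\ge\varphi_j(\zeta/\|\zeta\|)-\varphi_j(\nu_t)\ge\|\zeta\|-(1-t)\langle\zeta,\nu\rangle\ge\|\zeta\|-196 .
$$
Thus $\|\zeta\|\le\kappa$, and $\varphi_j(\nu')\ge\varphi_j(\nu_t)-\kappa\|\nu'-\nu_t\|$ for all $\nu'\in\Omega$. Letting $t\to0$ gives $E_j(\nu)\ge\varphi_j(\nu)$. Choosing $\nu'=\nu$ in the definitions of the envelopes gives the rest of (11).

**Step 5: The code.** Put $\tau=r^{s-2}$. By Bronshtein's theorem, the class of possible envelopes has a fixed partition into at most $\exp(C\tau^{-m/2})$ parts of sup-norm diameter at most $\tau$.

For each cell of Step 1, the code records whether its group is empty. If it is not, the code records $\bar z$, $A$, and the parts containing $E_0,\dots,E_J$. Since $\tau\le r$, the logarithm of the number of codes is at most
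$$
Cr^{-d}\big(\log(1/r)+\tau^{-m/2}\big)\le Cr^{-d-(s-2)m/2}=Cr^{-s\alpha}. \tag{12}
$$

**Step 6: Equal codes give close losses.** Suppose $F$ and $\tilde F$ have the same code, and mark the objects of $\tilde F$ with tildes. The sets $\Omega,\tilde\Omega$ and the maps $T,\tilde T$ may differ.

Fix $z\in\mathcal Z$ and an active pair $(z,\lambda)$ of $F$. Work in its cell, and write $\lambda=T\nu$ with $\nu\in\Omega$. Let $\tilde\nu\in\tilde\Omega$ attain the minimum defining $\tilde E_0(\nu)$. Put
$$
\rho=\|\nu-\tilde\nu\|,\qquad \gamma_j=\tilde\varphi_j(\tilde\nu)+\kappa\rho-\tilde E_j(\nu)\ge0 .
$$
Equality of the codes and (11) give
$$
\rho+\sum_{j=1}^J\gamma_j=\tilde E_0(\nu)-\sum_{j=1}^J\tilde E_j(\nu)\le(J+1)\tau .
$$
Using (11) again,
$$
|\tilde\varphi_j(\tilde\nu)-\varphi_j(\nu)|\le\gamma_j+\kappa\rho+\tau\le C\tau\qquad\text{for every }j.
$$

Let $\tilde\lambda=\tilde T\tilde\nu$. The two objectives share $A$ and the nodes $u_j$. So $W=\tilde F(\cdot,\tilde\lambda)-F(\cdot,\lambda)$ satisfies $|W(u_j)|\le Cr^2\tau=Cr^s$ for every $j$.

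By (S$_s$), $W$ is within $Cr^s$ on $V$ of its Taylor polynomial of degree $s-1$ at $\bar z$. That polynomial is thus bounded by $Cr^s$ at the nodes. After rescaling by $r$, equivalence of norms on polynomials bounds it by $Cr^s$ on all of $V$. Hence $|W|\le Cr^s$ on $V$. Since $z\in V$,
$$
\tilde l(z)\le\tilde F(z,\tilde\lambda)\le F(z,\lambda)+Cr^s=l(z)+Cr^s .
$$
Exchanging $F$ and $\tilde F$ gives $\|l-\tilde l\|_\infty\le Cr^s$. Take $r$ to be a sufficiently small constant times $\eta^{1/s}$, keep one loss for each code that occurs, and apply (12). ∎

### A.2 Proof of Theorem 1

The minima of two functions differ by at most their sup-norm distance. By (A), $l^\theta$ is therefore $L$-Lipschitz in $\theta$, however the minimizer behaves. Covering the parameter ball gives
$$
\log\mathcal N(\eta)\le k\log(3P/\eta),\qquad0<\eta\le1. \tag{13}
$$

Let $\eta_0=N^{-1/\alpha}$. For $s=0$ we have $\eta_0=1$, and no scales lie above $\eta_0$. For $s\ge1$, Theorem 2 gives
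$$
\int_{\eta_0}^1\sqrt{\log\mathcal N(\eta)}\,d\eta\le C\int_{\eta_0}^1\eta^{-\alpha/2}\,d\eta\le C\,\Gamma_\alpha(N).
$$
In all cases, $\eta_0\sqrt N\le\Gamma_\alpha(N)$.

If $N=n$, take $\gamma=\eta_0$ in (7). This case does not use (13), which proves the last assertion of the theorem.

If $N=K<n$, take $\gamma=0$. By (13) and Jensen's inequality,
$$
\int_0^{\eta_0}\sqrt{\log\mathcal N(\eta)}\,d\eta\le\eta_0\sqrt{k\log(3ePK^{1/\alpha})}.
$$
Write $K=k\ell$ with $\ell=\log(e+Pk^{1/\alpha})\ge1$. Then $\log(3ePK^{1/\alpha})\le\log(3e)+\ell+\alpha^{-1}\log\ell\le C\ell$. The integral is therefore at most $C\eta_0\sqrt K\le C\Gamma_\alpha(N)$.

In both cases $\mathbb E\sup\Delta\le C\Gamma_\alpha(N)/\sqrt n$. Bounded differences and rescaling by $B$ give (5). ∎

### A.3 Proof of Theorem 3

We use the familiar method of independently switched local perturbations, as Bartlett et al. (1998) do for quantizers. Here the perturbations are narrow in the implicit variables and wider in the remaining data directions.

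If $s\le2$, set $p=0$ in this proof, which leaves $\alpha$ unchanged. If $s\ge3$ and (C) is not assumed, carry out the construction with $d$ implicit variables and compose it with a continuous surjection $[-1,1]^m\to[-1,1]^d$. This preserves the loss, (A) and (S$_s$). We may thus assume $p\le m$.

**Bumps.** Let $M=\lfloor N\rfloor$ if $\alpha>2$, and $M=1$ otherwise. Put $\eta=M^{-1/\alpha}$. For $s\ge1$, define widths $a_i=\eta^{1/2}$ for $i\le p$ and $a_i=\eta^{1/s}$ for $p<i\le d$. For $s=0$, put $a_i=M^{-1/d}$. In each case $a_i\le1$ and $\prod_ia_i=1/M$.

The interval $(0,1]$ contains at least $1/a_i$ multiples of $a_i/2$. So we can choose distinct points $z^1,\dots,z^M$ from the product of these grids.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ with compact support in $(-1/4,1/4)$ that equals 1 near 0. Define
$$
\Psi_j(z,\lambda)=\prod_{i\le p}\psi\Big(\frac{\lambda_i-z^j_i}{a_i}\Big)\prod_{i>p}\psi\Big(\frac{z_i-z^j_i}{a_i}\Big).
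$$
These functions have pairwise disjoint supports.

**Switches.** Let $\rho=2^{-M/k}$. By comparing volumes, the unit ball of $\mathbb R^k$ contains $\rho^{-k}=2^M$ points at mutual distance at least $\rho$. Label them $\theta_\sigma$, for $\sigma\in\{0,1\}^M$, and set
$$
\chi_j(\theta)=\max_{\sigma:\,\sigma_j=1}\mathrm{pos}\big(1-\|\theta-\theta_\sigma\|/\rho\big). \tag{14}
$$
Each $\chi_j$ takes values in $[0,1]$, is $2^{M/k}$-Lipschitz, and satisfies $\chi_j(\theta_\sigma)=\sigma_j$.

**The model.** Let $\Lambda=[-1,1]^m$, $B_\lambda=\sqrt m$ and $\Pi z=(z_1,\dots,z_p,0,\dots,0)\in\mathbb R^m$. For small constants $c_1,c_2\in(0,1)$, put $\beta=c_2B$ and
$$
g^\theta=0,\qquad h^\theta=\epsilon\beta\Big(\|\lambda-\Pi z\|^2+c_1\eta\sum_{j=1}^M\chi_j(\theta)\Psi_j(z,\lambda)\Big)\ge0 .
$$
When $y=0$ and $\lambda=\Pi z$, all bumps vanish, because the last coordinate of $z$ is zero. Hence $h^\theta=0$ there, and each model represents $f^\theta=0$.

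**Checking the assumptions.** The $z$-derivatives of $\eta\Psi_j$ of order $i$, for $1\le i\le s$, are $O(\eta^{1-i/s})=O(1)$. So (S$_s$) and the bound $l\le B$ hold when $c_2$ is small and $B_0$ is large.

The $\lambda$-Hessian of $\eta\Psi_j$ is $O(1)$. For small $c_1$ this gives $\beta I\preceq D_\lambda^2F^\theta\preceq3\beta I$.

For (C), the mixed derivative $D_\lambda D_z^2(\eta\Psi_j)$ vanishes if $p=d$. Otherwise it is $O(\eta^{1/2-2/s})$, which is $O(1)$ because $s\ge4$. So (C) holds for small $c_2$ whenever it is required.

Finally, $F^\theta$ is $\beta\eta2^{M/k}$-Lipschitz in $\theta$. If $M\le k$, this constant is at most $2\beta$. If $k<M\le K$, it is at most
$$
\beta k^{-1/\alpha}e^{K/k}=\beta k^{-1/\alpha}(e+Pk^{1/\alpha})\le4\beta P .
$$
Thus (A) holds with $L=PB$ when $c_2\le1/4$.

**The generalization error.** At $z=z^j$, the point $\lambda=\Pi z^j$ is stationary. By convexity it is a minimizer, so
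$$
l^\theta_{\rm vimp}(z^j)=\|y^j\|^2+c_1\beta\eta\,\chi_j(\theta),\qquad\text{while}\qquad l^\theta_{\rm vimp}(0)=0 .
$$
Let $\mathcal D$ put mass $1/(2M)$ on each $z^j$ and mass $1/2$ on the origin. Let $n_j$ count the occurrences of $z^j$ in the sample, and put $X_j=n/(2M)-n_j$. Choose $\sigma_j=1$ exactly when $X_j>0$. The term $\|y\|^2$ contributes zero in expectation, and $\mathbb EX_j=0$. Hence
$$
\mathbb E\sup_\theta\Delta_{\rm vimp}(\theta)\ge\frac{c_1\beta\eta}{n}\sum_{j=1}^M\mathbb E\,\mathrm{pos}(X_j)=\frac{c_1\beta\eta M}{2n}\,\mathbb E|X_1| .
$$
The centered binomial variable $X_1$ has variance $v\ge n/(4M)\ge1/4$, and $\mathbb EX_1^4\le v+3v^2\le7v^2$. Hölder's inequality gives $\mathbb E|X_1|\ge v^{3/2}/(\mathbb EX_1^4)^{1/2}\ge\sqrt{v/7}$. Therefore
$$
\mathbb E\sup_\theta\Delta_{\rm vimp}(\theta)\ge cB\,\frac{M^{1/2-1/\alpha}}{\sqrt n}.
$$
Since $M\ge N/2$ when $\alpha>2$ and $M=1$ otherwise, the theorem follows. ∎

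For any $M$, the construction gives $2^M$ losses at mutual distance at least $cBM^{-1/\alpha}$. So the exponent of Theorem 2 is sharp in the same cases, including when $\alpha\le2$.

## Appendix B. Toy Problem Derivations

### B.1 Proof of Proposition 4

*Part 1.* The objective is
$$
F^\theta=(y-x_3+a_{\rm grav}\Delta t-\lambda_1)^2+(\phi-\lambda_2)^2+\lambda_1\lambda_2 .
$$
On $\mathcal Z$, both $|y-x_3+a_{\rm grav}\Delta t|$ and $|\phi|$ are at most 3. Lowering a coordinate of $\lambda$ from above 3 to 3 cannot increase $F^\theta$. We may therefore take $\Lambda=[0,3]^2$ without changing the loss on $\mathcal Z$.

On $\mathcal Z^+\times\Lambda$, the objective and its first three $z$-derivatives are bounded by an absolute constant. Its $\lambda$-Hessian has eigenvalues 1 and 3. The only term of $D_z^2F^\theta$ that depends on $\lambda$ is $-2\lambda_2D_z^2\phi$, which is 2-Lipschitz in $\lambda$. So (A), (S$_3$) and (C) hold with absolute constants. Theorem 1 with $\alpha=5/3$ gives the claim.

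*Part 2.* Take $M=2n$ in (14), put $t_j=j/(2n)$, and define
$$
b^\theta(t)=\Delta t\sum_{j=1}^{2n}\chi_j(\theta)\,\psi\big(2n(t-t_j)\big).
$$
This function and its first three derivatives are $O(n^3\Delta t)$. Its Lipschitz constant in $\theta$ is at most $2^{2n/k}\Delta t$. For small $c$, the condition on $n$ makes all of these at most 1, so this is a terrain class.

Let $\mathcal D$ be uniform on the points $x=(t_j,0,0)$, $y=0$. These data are generated exactly by the flat terrain $\sigma=0$. At the $j$-th point, $f^\theta(x)=\chi_j(\theta)$. Given a sample, set $\sigma_j=0$ on the observed points and $\sigma_j=1$ on the others. Then $\theta_\sigma$ has zero training loss. At least $n$ of the $2n$ points are unobserved, and each has loss 1. ∎

### B.2 Graph Distance Inequality

Fix $z$ and $\lambda\ge0$, and let $e=(y-g^\theta,\ \phi-\lambda_2)$. Obtain $\bar\lambda$ from $\lambda$ by setting its smaller coordinate to zero, and put $w=e+\lambda-\bar\lambda$.

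Replace $x_3$ by $x_3+w_1$ and $x_2$ by $x_2-w_2$. At the new point, $y=g^\theta$ and $h^\theta=0$ hold with $\bar\lambda$, so that point lies on the graph. Therefore
$$
d_{G_\theta}(z)^2\le\|w\|^2\le2\|e\|^2+2\min\{\lambda_1,\lambda_2\}^2\le2\|e\|^2+2\lambda_1\lambda_2=2F^\theta(z,\lambda).
$$
Minimizing over $\lambda$ proves (6) with $\mu=1$. ∎
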